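# A Short Proof of the Shrinking Theorem for Coordinate Descent in L1-regularized Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

CDN is a coordinate descent method for L1-regularized classification that combines one-variable Newton directions with a line search. Its shrinking strategy rests on a theorem of Yuan, Chang, Hsieh, and Lin: if the iterates converge to an optimum at which the $j$th partial derivative of the loss lies strictly between $-1$ and $1$, then the $j$th coefficient is eventually zero. We give a short proof. The test in the line search defines an L1-regularized convex function of one variable, so one tangent-line inequality determines both the direction and the step size. The proof needs only a convex differentiable loss and bounded curvature estimates, so it also covers L2-loss support vector machines. When the partial derivative is Lipschitz along its coordinate, we further replace the convergence assumption by an explicit condition on the function value.

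**Keywords:** L1 regularization, coordinate descent, line search, shrinking, finite identification

## 1. Introduction

Solvers for sparse linear classifiers save time by skipping coefficients that are expected to stay at zero. For training data $\boldsymbol{x}_i\in R^n$, $y_i\in\{-1,+1\}$, $i=1,\ldots,l$, and a parameter $C>0$, these solvers address the problem

$$
\min_{\boldsymbol{w}}\quad f(\boldsymbol{w})\equiv\|\boldsymbol{w}\|_1+L(\boldsymbol{w}),
\qquad
L(\boldsymbol{w})\equiv C\sum_{i=1}^{l}\xi(\boldsymbol{w};\boldsymbol{x}_i,y_i). \tag{1}
$$

Two standard choices of $\xi$ are the logistic loss and the L2 loss:

$$
\xi_{\log}=\log(1+e^{-y\boldsymbol{w}^T\boldsymbol{x}})
\quad\text{and}\quad
\xi_{\mathrm{L2}}=\max(1-y\boldsymbol{w}^T\boldsymbol{x},0)^2. \tag{2}
$$

Yuan et al. (2010) proposed the coordinate descent method CDN for (1). Their rule for skipping coefficients, called shrinking, is motivated by their Theorem 1. It states that if CDN converges to an optimum $\boldsymbol{w}^*$ with $|\nabla_jL(\boldsymbol{w}^*)|<1$, then the iterates eventually satisfy the same inequality and have $j$th coefficient exactly zero.

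The difficulty lies in the line search. Even if the Newton direction leads exactly to zero, a step size $\lambda<1$ only multiplies the coefficient by $1-\lambda$. One must therefore show that the full step is accepted. The original proof does so with a second-order expansion and a Hessian bound on a compact level set.

In this paper, we observe that the test for accepting the full step has the same form as the Newton sub-problem, with the weight of the absolute value changed from $1$ to $1-\sigma$. Here $\sigma$ is the line search parameter. Near the optimum, the step to zero minimizes both functions. This gives the whole theorem, for every $\sigma\in(0,1)$, without second-order analysis.

### 1.1 Two Basic Properties

Throughout, $L$ is convex and differentiable on $R^n$. The gradient of such a function is continuous (Rockafellar, 1970, Corollary 25.5.1), as is evident for the losses in (2). Following the convention of Yuan et al. (2010, Section 1.1), $\boldsymbol{w}^*$ always denotes an optimal solution of (1), and $f^*\equiv f(\boldsymbol{w}^*)$.

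We need two textbook facts. First, the one-sided derivatives of $f$ at $\boldsymbol{w}^*$ along each coordinate are nonnegative. They give $\nabla_jL(\boldsymbol{w}^*)=-\operatorname{sgn}(w_j^*)$ if $w_j^*\ne0$, and $1\pm\nabla_jL(\boldsymbol{w}^*)\ge0$ otherwise. Thus, for all $j$,

$$
|\nabla_jL(\boldsymbol{w}^*)|\le1
\quad\text{and}\quad
\nabla_jL(\boldsymbol{w}^*)\,w_j^*=-|w_j^*|. \tag{3}
$$

Second, if $\phi:R\to R$ is convex and differentiable, then

$$
|\phi'(-a)|<c
\quad\Longrightarrow\quad
z=-a\ \text{ is the unique minimizer of }\ c|a+z|+\phi(z). \tag{4}
$$

Indeed, $\phi$ lies above its tangent at $-a$, so

$$
c|a+z|+\phi(z)-\phi(-a)\ \ge\ \big(c-|\phi'(-a)|\big)\,|a+z|.
$$

### 1.2 Organization and Notation

Section 2 reviews earlier proofs. Section 3 describes CDN and states the theorem, which Appendix A proves from (3) and (4). Section 4 and Appendix B give a quantitative extension that the main proof does not use. Section 5 compares the old and new arguments.

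We use $k$ for iterations and $j$ for features. The vector $\boldsymbol{e}_j$ is the $j$th unit vector.

## 2. A Survey of Existing Proofs

Finding the zero coefficients in finitely many steps is known as finite identification. Its study goes back at least to Bertsekas (1976). We group the closest results by how the step is chosen.

### 2.1 Methods Taking the Full Proximal Step

Hale et al. (2008) proved identification for iterative soft-thresholding, and Wright (2012) for a block-coordinate method. Klopfenstein et al. (2020) treated cyclic coordinate descent with fixed step sizes by applying a theorem of Hare and Lewis (2004).

Nutini et al. (2019, Lemma 1) gave a particularly simple proof for the proximal gradient method on strongly convex problems. They check directly that the non-differentiable point satisfies the optimality condition of the one-variable sub-problem. Our treatment of the Newton direction is the same argument. These methods move all the way to the solution of a sub-problem, so their analyses do not address the line search of CDN.

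### 2.2 Methods with a Line Search

Lee (2023, Theorems 1 and 2) proved identification for inexact proximal Newton-type methods, with a unit step size among the hypotheses. Cristofari (2022, Theorem 1) studied a two-coordinate method for problems with bounds and one linear constraint. He used Lipschitz constants of the gradient to show that the line search accepts the step to the boundary. In a related result for least squares, De Santis et al. (2016, Proposition 3.4) showed that zeroing the variables in an active-set estimate gives a sufficient decrease.

For CDN itself, the only earlier proof that we know is that of Yuan et al. (2010, Appendix C). We keep its plan of finding the direction and then checking the unit step. Subtracting a fraction of the predicted change from the objective to form an auxiliary function is also a familiar device in smooth line searches (Moré and Thuente, 1994). Our contribution is to notice that, for CDN, this function satisfies the same criterion (4) as the sub-problem.

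## 3. Zero Coefficients of CDN

The $k$th iteration of CDN turns $\boldsymbol{w}^k$ into $\boldsymbol{w}^{k+1}$ by updating each coordinate once. The order may be cyclic or may change with $k$. Let $\boldsymbol{w}^{k,j}$ be the point just before coordinate $j$ is updated. Suppressing the indices $k$ and $j$, we write

$$
a\equiv w_j^{k,j}=w_j^k,\qquad G\equiv\nabla_jL(\boldsymbol{w}^{k,j}),\qquad H\equiv H^{k,j}\ge0,
$$

where $H^{k,j}$ is a curvature estimate. Yuan et al. (2010) use two choices:

- For a twice continuously differentiable loss, $H^{k,j}=\nabla^2_{jj}L(\boldsymbol{w}^{k,j})$. This is the setting of their theorem and its proof.
- For the L2 loss, $H^{k,j}=\max(2C\sum_{i\in I}x_{ij}^2,\epsilon)$, where $I=\{i\mid y_i\boldsymbol{x}_i^T\boldsymbol{w}^{k,j}<1\}$ and $\epsilon>0$ is fixed.

### 3.1 Newton Direction and Line Search

The Newton direction $d$ minimizes

$$
q(z)\equiv|a+z|-|a|+Gz+\tfrac12Hz^2. \tag{5}
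$$

Given $\sigma,\beta\in(0,1)$, CDN sets $w_j^{k+1}=a+\lambda d$, where $\lambda$ is the first of $1,\beta,\beta^2,\ldots$ such that

$$
f(\boldsymbol{w}^{k,j}+\lambda d\boldsymbol{e}_j)-f(\boldsymbol{w}^{k,j})
\le\sigma\lambda\big(Gd+|a+d|-|a|\big). \tag{6}
$$

Put $\lambda=1$ in (6) and move every term to the left. The full step is accepted exactly when $r(d)\le0$, where

$$
r(z)\equiv(1-\sigma)\big(|a+z|-|a|\big)+L(\boldsymbol{w}^{k,j}+z\boldsymbol{e}_j)-L(\boldsymbol{w}^{k,j})-\sigma Gz. \tag{7}
$$

Both $q$ and $r$ have the form in (4), with $c=1$ and $c=1-\sigma$, respectively. Since $r(0)=0$, a direction that minimizes $r$ passes the test.

### 3.2 The Shrinking Theorem

Appendix A uses this observation to prove the following result.

**Theorem 1** *Let $L$ be convex and differentiable, and let the CDN iterates $\{\boldsymbol{w}^k\}$ converge to an optimal solution $\boldsymbol{w}^*$. Suppose that $-1<\nabla_jL(\boldsymbol{w}^*)<1$ and that $\{H^{k,j}\}_k$ is bounded. Then there is $K_j$ such that*

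$$
-1<\nabla_jL(\boldsymbol{w}^{k,j})<1
\quad\text{and}\quad
w_j^{k,j}=0
\qquad\text{for all }k\ge K_j.
$$

The boundedness holds automatically for both choices of $H^{k,j}$. For the first, $\boldsymbol{w}^{k,j}\to\boldsymbol{w}^*$ gives $H^{k,j}\to\nabla^2_{jj}L(\boldsymbol{w}^*)$. For the second, $H^{k,j}\le\max(2C\sum_ix_{ij}^2,\epsilon)$. Hence Theorem 1 contains the theorem of Yuan et al. (2010) and extends it to the L2 loss, which is not twice differentiable.

## 4. A Condition on the Function Value

The same argument can tell when the coefficient becomes zero, without assuming that the iterates converge. Suppose that some $M>0$ satisfies

$$
|\nabla_jL(\boldsymbol{w}+z\boldsymbol{e}_j)-\nabla_jL(\boldsymbol{w})|\le M|z|,\ \ \forall\boldsymbol{w},z,
\qquad\text{and}\qquad
H^{k,j}\le M,\ \ \forall k. \tag{8}
$$

For the logistic loss, any positive $M\ge\frac C4\sum_ix_{ij}^2$ works. For the L2 loss, we can take $M=\max(2C\sum_ix_{ij}^2,\epsilon)$. The next theorem is proved in Appendix B.

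**Theorem 2** *Let $L$ be convex and differentiable, and assume (8). Let $\boldsymbol{w}^*$ be an optimal solution with $\delta\equiv1-|\nabla_jL(\boldsymbol{w}^*)|>0$. If a CDN iterate $\boldsymbol{w}^K$ satisfies*

$$
f(\boldsymbol{w}^K)-f^*<\frac{(1-\sigma^2)\,\delta^2}{2M}, \tag{9}
$$

*then $|\nabla_jL(\boldsymbol{w}^{k,j})|<1$ and $w_j^{k+1}=0$ for all $k\ge K$.*

In general, the right side of (9) cannot be raised above $\delta^2/(2M)$. Take $L(\boldsymbol{w})=\frac12(w_1+2w_2-2)^2$, the cyclic order, $j=1$, and $M=1$. Then $\boldsymbol{w}^*=(0,3/4)$, $f^*=7/8$, and $\delta=1/2$. The starting point $\boldsymbol{w}^1=(0,1/2)$ has $f(\boldsymbol{w}^1)-f^*=1/8=\delta^2/(2M)$, but $\nabla_1L(\boldsymbol{w}^1)=-1$. For the value $\sigma=0.01$ used by Yuan et al. (2010), the threshold in (9) is $0.9999$ times this upper limit.

## 5. Discussions and Conclusions

The following table compares the two proofs of Theorem 1. Numbers in the middle column refer to Yuan et al. (2010).

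| Task | Original proof | Present proof |
|---|---|---|
| Control the curvature | Compact level set (Appendix A), Hessian maximum (85), and balls contained in the level set (87) | $H$ converges or is explicitly bounded |
| Find the direction | Three-case formula (27), derived in Appendix B | Criterion (4) with $c=1$ |
| Accept the full step | Second-order expansion and estimates (88)–(90), by the sign of the coefficient | Criterion (4) with $c=1-\sigma$ |
| Stay at zero | Separate use of condition (18) | Included, since $a=0$ is allowed |

Acceptance of the full step is not a general property of the Newton direction. For a quadratic loss, a nonzero Newton step between two points of the same sign achieves exactly half of the predicted decrease. It is therefore rejected whenever $\sigma>1/2$, however close the iterate is to the optimum.

The step to zero behaves differently. In (7), the weight of the absolute value and the limiting slope of the smooth part are both multiplied by $1-\sigma$. The strict inequality $|\nabla_jL(\boldsymbol{w}^*)|<1$ is therefore preserved for every $\sigma\in(0,1)$.

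## Appendix A. Proof of Theorem 1

Each entry of $\boldsymbol{w}^{k,j}$ is the corresponding entry of $\boldsymbol{w}^k$ or $\boldsymbol{w}^{k+1}$, so $\boldsymbol{w}^{k,j}\to\boldsymbol{w}^*$. Let $G^*\equiv\nabla_jL(\boldsymbol{w}^*)$. Since $|G^*|<1$, (3) gives $w_j^*=0$, and hence $a\to0$. By continuity, both $G$ and

$$
\hat G\equiv\nabla_jL(\boldsymbol{w}^{k,j}-a\boldsymbol{e}_j)
$$

tend to $G^*$. Also $Ha\to0$, because $H$ is bounded. Thus there is $K$ such that, for all $k\ge K$,

$$
|G|<1,\qquad|G-Ha|<1,\qquad|\hat G-\sigma G|<1-\sigma. \tag{10}
$$

At $z=-a$, the smooth parts of $q$ and $r$ have derivatives $G-Ha$ and $\hat G-\sigma G$. By (10) and (4), $-a$ is the unique minimizer of both functions. For $q$, this means $d=-a$. For $r$, it gives $r(d)\le r(0)=0$, so the full step is accepted. Therefore $w_j^{k+1,j}=w_j^{k+1}=a+d=0$, and the theorem holds with $K_j=K+1$. ∎

## Appendix B. Proof of Theorem 2

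The second paragraph of Appendix A uses only (10), so it suffices to establish (10) for each $k\ge K$. At every update $q(d)\le q(0)=0$, so the right side of (6) is nonpositive. Hence $f(\boldsymbol{w}^{k,j})\le f(\boldsymbol{w}^K)$.

Write $\boldsymbol{w}=\boldsymbol{w}^{k,j}$ and $u=G-\nabla_jL(\boldsymbol{w}^*)$. By convexity, the function

$$
B(\boldsymbol{v})\equiv L(\boldsymbol{v})-L(\boldsymbol{w}^*)-\nabla L(\boldsymbol{w}^*)^T(\boldsymbol{v}-\boldsymbol{w}^*)
$$

is nonnegative, and $\nabla_jB(\boldsymbol{w})=u$. We bound $u$ by a standard argument (cf. Nesterov, 2004, Theorem 2.1.5). A similar estimate, with the duality gap, underlies the screening rules of Ndiaye et al. (2017). Integrating (8) along $\boldsymbol{e}_j$ gives

$$
0\le B\Big(\boldsymbol{w}-\frac uM\boldsymbol{e}_j\Big)\le B(\boldsymbol{w})-\frac{u^2}{2M}.
$$

From (3),

$$
f(\boldsymbol{w})-f^*
=B(\boldsymbol{w})+\sum_{t=1}^n\big(|w_t|+\nabla_tL(\boldsymbol{w}^*)w_t\big)
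\ge\frac{u^2}{2M}+\delta|a|,
$$

because every term of the sum is nonnegative and the $j$th is at least $\delta|a|$. With (9), we obtain

$$
u^2+2\delta M|a|<(1-\sigma^2)\delta^2.
$$

Substituting $u^2\ge2(1-\sigma)\delta|u|-(1-\sigma)^2\delta^2$ and dividing by $2\delta$ yields

$$
(1-\sigma)|u|+M|a|<(1-\sigma)\delta.
$$

Since $|G|\le1-\delta+|u|$, it follows that

$$
(1-\sigma)|G|+M|a|<1-\sigma. \tag{11}
$$

In particular $|G|+M|a|<1$, which gives the first two inequalities of (10) because $0\le H\le M$. The third follows from (8) and (11):

$$
|\hat G-\sigma G|\le(1-\sigma)|G|+|\hat G-G|\le(1-\sigma)|G|+M|a|<1-\sigma.\qquad∎
$$
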